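# Slack shifting for barrier function optimization: global accelerated rates from the curvature at the solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper deals with the cost of minimizing a convex criterion made of a gradient Lipschitz term and of $I$ scalar barriers of affine forms. The barriers may be logarithmic, entropic, hyperbolic or inverse. The gradient of such a criterion may fail to be Lipschitz even on a level set. We show that it is enough to bound the curvature of the barrier at the minimizer. Given a bound $L$ on this curvature and on that of the smooth term, and a bound $D$ on the distance to the minimizer, a randomized algorithm attains the complexity $\sqrt{L/\mu}\,\log(D/\epsilon)$ when the smooth term is $\mu$-strongly convex. Without strong convexity it attains $\sqrt{LD^2/\epsilon}$, provided that $\epsilon$ is below a threshold, which is at least $1/8$ for a Poisson likelihood. These bounds count gradients and matrix-vector products. They hold with high probability, up to logarithmic factors that involve neither the barrier weights nor the distance to the boundary. The algorithm may leave the feasible domain, and it replaces the linesearch by a shift of selected constraints. We also give examples with $L/\mu=11$ on which the usual feasible descent methods, with at most diagonal preconditioning, need more than $I/2$ gradients or Hessian-vector products, whatever their linesearch.

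## 1. Introduction

In signal and image restoration, an object $x\in\mathbb R^N$ is often recovered from noisy measurements $y\in\mathbb R^M$ of $Kx$ by minimizing a penalized criterion
$$F(x)=S(x)+\lambda R(x),\qquad \lambda>0, \tag{1}$$
where $S$ measures the misfit to the data and $R$ expresses prior knowledge. Either term may contain a *barrier*, whose gradient becomes unbounded at the boundary of a feasible domain. The Poisson likelihood [2] and the entropic penalties [3] are standard examples.

Large problems of this kind are usually solved by a recurrence
$$x_{k+1}=x_k+\alpha_kd_k, \tag{2}$$
in which a linesearch keeps the iterates feasible. Murray and Wright [4] designed interpolation rules for this purpose. Chouzenoux, Moussaoui and Idier [1] derived a closed-form Majorize-Minimize (MM) stepsize for a wide class of barriers. They proved convergence when $\nabla F$ is Lipschitz around the initial level set. They also observed that this hypothesis can fail for the Shannon entropy, and they asked how it could be weakened.

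Even when it is finite, the Lipschitz constant on a level set can be far larger than the curvature at the solution $x^*$. The latter governs the final iterations of a descent method. The question addressed here is whether it can govern the whole computation.

We answer positively for convex criteria with linear constraints, for all the scalar barriers of [1] and for inverse barriers. Let $L$ be a known bound on the Lipschitz constant of the gradient of the smooth part, and on the Hessian of the barrier *at the single point $x^*$*. Let $D$ be a known bound on the initial distance to $x^*$. We construct a randomized algorithm whose cost is, up to logarithmic factors,
$$\sqrt{L/\mu}\;\log(D/\epsilon)\qquad\text{or}\qquad \sqrt{LD^2/\epsilon}. \tag{3}$$
The first bound concerns the distance to $x^*$ when the smooth part is $\mu$-strongly convex. The second concerns the value of the criterion, for $\epsilon$ below the threshold (17). These are the optimal rates of smooth convex optimization [5]. No sign condition is imposed on the matrices, and no feasible starting point is needed.

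The algorithm is not of the form (2). A linesearch reacts to a nearby constraint by shortening the whole step. We keep the step and shift some of the constraints instead. The difficulty is to choose them without knowing which ones are nearly active at the solution.

Section 2 describes the class of criteria, reviews known rates and establishes a limitation of linesearch methods. Section 3 presents the algorithm and its analysis. Section 4 applies the results to emission tomography and to maximum entropy reconstruction. The longer proofs are gathered in the appendices.

## 2. Descent strategies for barrier functions

### 2.1. Formulation of the criterion

We consider
$$F(x)=P(x)+B(x),\qquad B(x)=\sum_{i=1}^I\psi_i(c_i^Tx+\rho_i),\qquad I\ge2, \tag{4}$$
where $\psi_i$ is $C^2$ on an interval $\mathcal U_i$ equal to $(0,+\infty)$ or to $\mathbb R$. The second case will serve for the dual of an entropic criterion. Let $C$ be the matrix with rows $c_i^T$. The entries of $Cx+\rho$ are called the *slacks*, and
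$$\mathcal C=\{x\mid c_i^Tx+\rho_i\in\mathcal U_i\ \text{ for all } i\}$$
is the feasible domain. The criterion is minimized over $\mathcal X\cap\mathcal C$, where $\mathcal X$ is a simple closed convex set, such as $\mathbb R^N$ or the nonnegative orthant. Norms without subscript are Euclidean or spectral, and inequalities between vectors hold entrywise.

**Assumption 1.** *For every $i$, the function $\ddot\psi_i$ is positive, nonincreasing and unbounded on $\mathcal U_i$, and there is a positive function $\ell_i$ such that*
$$\dot\psi_i(v)-\dot\psi_i(u)\ \ge\ \ell_i(u)\big(\ddot\psi_i(u)-4\ddot\psi_i(v)\big),\qquad\forall u,v\in\mathcal U_i. \tag{5}$$

**Lemma 1.** *A $C^3$ function $\psi$ fulfills Assumption 1 in each of the following cases.*

(i) *Its domain is $(0,+\infty)$, $\dot\psi(u)\to-\infty$ as $u\to0$, and*
$$-\frac2u\ddot\psi(u)\le\dddot\psi(u)\le0,\qquad\forall u>0. \tag{6}$$
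*One can then take $\ell(u)=u/2$.*

(ii) *The function $\ddot\psi$ is positive, unbounded and log-convex, and $\dddot\psi<0$. One can then take $\ell=-\ddot\psi/\dddot\psi$.*

*Proof.* See Appendix A. □

Condition (6) is the one under which the MM majorant of [1] is built. Case (ii) covers Table 1, including the inverse barrier, which violates (6).

| Name | $\psi(u)$ | Domain | $\ell(u)$ |
|---|---|---|---|
| Logarithmic | $-\log u$ | $u>0$ | $u/2$ |
| Entropic | $u\log u$ | $u>0$ | $u$ |
| Hyperbolic | $-u^r,\ 0<r<1$ | $u>0$ | $u/(2-r)$ |
| Inverse | $u^{-r},\ r>0$ | $u>0$ | $u/(2+r)$ |
| Exponential | $e^{-u}$ | $\mathbb R$ | $1$ |

**Table 1.** Scalar functions that fulfill Assumption 1.

Assumption 1 is preserved when $\psi(u)$ is replaced by $w\psi(au)$ with $w,a>0$. We suppose that the rows of $C$ are nonzero and that their norms are known. After rescaling, we may therefore assume that $\|c_i\|=1$ for all $i$.

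**Assumption 2.** *The function $P$ is convex on $\mathbb R^N$, and $\nabla P$ is $L$-Lipschitz. The criterion $F$ has a minimizer $x^*$ over $\mathcal X\cap\mathcal C$ such that*
$$\|\nabla^2B(x^*)\|\le L,\qquad \|x_0-x^*\|\le D, \tag{7}$$
*where $x_0\in\mathcal X$ and $L,D>0$ are given.*

We count the evaluations of $\nabla P$ and the *products*, that is, the multiplications of a vector by $C$ or $C^T$. The other operations used below are vector arithmetic, sorting, Gaussian sampling, and projection on the intersection of $\mathcal X$ with a ball. We also evaluate $\dot\psi_i,\ddot\psi_i,\ell_i$ and solve scalar equations $\ddot\psi_i(u)=\gamma$, which is explicit for Table 1.

### 2.2. Known convergence rates

Bregman gradient methods avoid the Lipschitz hypothesis and reach the rate $O(1/k)$ under relative smoothness [6]. Related MM schemes are developed in [7]. Relative smoothness alone does not allow acceleration [8], even for the Shannon entropy [9]. For packing and covering linear programs, nearly optimal matrix-vector complexity was recently obtained by exploiting the nonnegativity of the matrix [10].

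Rates that depend on the behavior of the criterion at the solution are known for self-concordant criteria [11] and for primal-dual splitting methods [12, 13]. They are local: they apply once the iterates are close enough to $x^*$.

Another classical device is to continue each barrier by a parabola below some threshold [14, 15]. By (7), the curvature of $\psi_i$ at the solution is at most $L$. One can thus cap each $\ddot\psi_i$ at $L$ without moving the minimizer. This gives the Lipschitz constant $L(1+\|C\|^2)$. Since $\|C\|^2$ can be as large as $I$, the resulting bounds exceed (3) by a factor up to $\sqrt I$. To our knowledge, no earlier method attains (3) globally under Assumptions 1 and 2.

### 2.3. A limitation of linesearch methods

Consider an algorithm started at $0$, each of whose *calls* returns a gradient $\nabla F(x)$ or a vector $\nabla^2F(x)d$. We say that it is a *feasible zero-respecting method* if:

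- its query points and its output belong to $\mathcal C$;
- these points, and the vectors $d$, vanish on every coordinate on which all the previous answers vanish.

The second condition is the standard one from [16]. The class contains steepest descent, nonlinear conjugate gradient, BFGS and truncated Newton methods, without preconditioning or with a diagonal preconditioner. Any linesearch that maintains feasibility is allowed, and its cost is not counted.

**Theorem 1.** *For every $n\ge1$, there is a criterion (4) on $\mathbb R^{n+1}$ with $I=2n$ logarithmic barriers of unit weight and with the following properties.*

(i) *$P$ is $1$-strongly convex, and Assumption 2 holds with $\mathcal X=\mathbb R^{n+1}$, $L=11$, $x_0=0\in\mathcal C$ and $D=\|x^*\|=\sqrt{72n^3}$.*

(ii) *After at most $n$ calls, the output $x$ of any feasible zero-respecting method satisfies $\|x-x^*\|\ge\frac56D$.*

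*Proof.* See Appendix B. □

No stepsize rule can therefore give the rates (3) to these methods.

## 3. Accelerated gradient with shifted slacks

### 3.1. Principle and notation

The algorithm keeps a vector of slacks $s\ge Cx+\rho$ besides the iterate $x$, and it evaluates the derivatives of the barriers at $s$. Shifted constraints are familiar from modified barrier methods [17]. What is specific here is the rule that selects the shifts. Write $\dot\psi(s)=(\dot\psi_i(s_i))_i$ and
$$H(s)=\sum_{i=1}^I\ddot\psi_i(s_i)\,c_ic_i^T,\qquad s^*=Cx^*+\rho, \tag{8}$$
so that $\|H(s^*)\|\le L$. By Assumption 1, there is a vector $\hat s<s^*$ such that
$$\ddot\psi_i(\hat s_i)=4\ddot\psi_i(s_i^*),\qquad\forall i. \tag{9}$$
It is used only in the analysis.

Given trial slacks $t$, we look for $s\ge t$ with two properties. First, $\|H(s)\|$ should not be much larger than $L$, so that long steps are stable. Second, the scalar product $(\dot\psi(s)-\dot\psi(\hat s))^T(s-t)$ should be at most a small tolerance, so that the shift does not undo the progress made.

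By (5), the second property holds if the shifted constraints are, on weighted average, much more curved at $s$ than at $s^*$. This can be certified without knowing $s^*$, because every vector $\zeta$ satisfies
$$\sum_i\ddot\psi_i(s^*_i)(c_i^T\zeta)^2\le L\|\zeta\|^2.$$

Fix an accuracy $\epsilon\in(0,LD^2]$ and a failure probability $\delta\in(0,1)$. We set
$$Q=\frac{LD^2}{\epsilon},\quad J=\lceil\log_2I\rceil,\quad h=17+3\log(IQ),\quad \Lambda=2^{14}JhL,\quad \eta=\frac{\epsilon}{2^{16}IQ}. \tag{10}$$
Let $p$ be the smallest odd integer such that $2^p\ge2^{14}I^3Q/\delta$. The constants have not been optimized.

### 3.2. Selection of the constraints

The following *filter* takes a set $\mathcal S\subset\{1,\dots,I\}$, positive weights $(\beta_i)_{i\in\mathcal S}$ and a number $\theta\ge1$. It starts from $\mathcal R=\mathcal S$ and repeats three steps $pJ$ times.

1. Let $A=\sum_{i\in\mathcal R}c_ic_i^T$. Draw a new standard Gaussian vector $\xi\in\mathbb R^N$. Compute $\zeta=A^{(p-1)/2}\xi$ and the scores $a_i=(c_i^T\zeta)^2$.
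2. Sort $\mathcal R$ by nonincreasing $a_i/\beta_i$. Let $W_i$ be the total weight of $i$ and of the indices that precede it.
3. Find the last index $i$ in this order such that
$$a_iW_i>\theta\beta_i\|\zeta\|^2. \tag{11}$$
If there is one, remove it from $\mathcal R$ together with all the indices that precede it.

The output is the removed set $\mathcal B=\mathcal S\setminus\mathcal R$. The matrix $A$ is never formed, and each round uses $p$ products.

**Lemma 2.** *Suppose that $1+\log(I\max_i\beta_i/\min_i\beta_i)\le h$.*

(i) *Whatever the random draws, every $\omega\in\mathbb R_+^I$ with $\|\sum_i\omega_ic_ic_i^T\|\le\theta$ satisfies*
$$\sum_{i\in\mathcal B}\beta_i(1-\omega_i)\ge0. \tag{12}$$

(ii) *With probability at least $1-I2^{-p}$, we have $\|\sum_{i\in\mathcal S\setminus\mathcal B}c_ic_i^T\|\le128h\theta$.*

*Proof.* See Appendix C. □

This procedure adapts the spectral filters of robust statistics [18], and in particular their fast versions based on a matrix potential [19, 20]. Constraints that are too curved play the role of outliers.

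### 3.3. Construction of the shift

Let $\bar s_i=c_i^Tx_0+\rho_i+D$. Then $\bar s\ge s^*$, so that
$$\ddot\psi_i(\bar s_i)\le\ddot\psi_i(s_i^*)\le L.$$
Define the curvature levels $\gamma_j=16L\,2^{j-J}$ for $j=0,\dots,J$. Level $j$ is called *open* for constraint $i$ if $\gamma_j\ge8\ddot\psi_i(\bar s_i)$. In that case, choose $\tau_{ij}<\bar s_i$ such that $\ddot\psi_i(\tau_{ij})=\gamma_j$. These thresholds decrease with $j$, and level $J$ is open for every constraint.

Given $t\in\mathbb R^I$, the vector $s=\mathrm{Shift}(t)$ is obtained by starting from $s=t$ and performing the following steps for $j=0,\dots,J$.

1. Let $\mathcal S_j$ be the set of constraints that have not yet been shifted, for which level $j$ is open and $t_i<\tau_{ij}$. Give them the weights
$$\beta_i=(\tau_{ij}-t_i)\,\ell_i(\tau_{ij})+\beta_0,\qquad\beta_0=\frac{\eta}{16LI}. \tag{13}$$
2. If $j<J$, let $\mathcal B_j$ be the output of the filter applied to $\mathcal S_j$ with $\theta=2^{J-j}$. If $j=J$, let $\mathcal B_J=\mathcal S_J$.
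3. Shift the constraints of $\mathcal B_j$ by setting $s_i=\tau_{ij}$.

**Property 1.** *Let Assumptions 1 and 2 hold, and let $\bar s_i-2D\le t_i\le\bar s_i$ for all $i$. Then $s=\mathrm{Shift}(t)$ is computed with at most $J^2p^2$ products, and:*

(i) *$t\le s\le\bar s$, $s_i\in\mathcal U_i$ and $\ddot\psi_i(s_i)\le16L$ for all $i$;*

(ii) *$(\dot\psi(s)-\dot\psi(\hat s))^T(s-t)\le\eta$;*

(iii) *with probability at least $1-IJ2^{-p}$, we have $\|H(s)\|\le(\Lambda-L)/2$.*

*Proof.* See Appendix D. □

### 3.4. The accelerated recurrence

Let $\Pi$ be the projection on $\mathcal Z=\{x\in\mathcal X\mid\|x-x_0\|\le D\}$. The stepsizes are fixed in advance:
$$\Gamma_0=0,\qquad \alpha_1=\frac1{I\Lambda},\qquad \alpha_k=\sqrt{\Gamma_{k-1}/\Lambda}\ \ (k\ge2),\qquad\Gamma_k=\Gamma_{k-1}+\alpha_k. \tag{14}$$
Start from $z_0=x_0$ and $s_0=\bar s$. For all $k\ge0$, write $g_k=\nabla P(x_k)+C^T\dot\psi(s_k)$. For $k\ge1$, set
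$$\begin{aligned}
w_k&=\Pi(z_{k-1}-\alpha_kg_{k-1}),\\
x_k&=(\Gamma_{k-1}x_{k-1}+\alpha_kw_k)/\Gamma_k,\\
t_k&=\big(\Gamma_{k-1}s_{k-1}+\alpha_k(Cw_k+\rho)\big)/\Gamma_k,\qquad s_k=\mathrm{Shift}(t_k),\\
z_k&=\Pi(z_{k-1}-\alpha_kg_k).
\end{aligned} \tag{15}$$
Without the shift, this is a known form of Nesterov's acceleration, which combines averaging with an optimistic gradient step [21, 22]. See also the primal-dual interpretation in [23].

By induction, $x_k\in\mathcal Z$, $s_k\ge Cx_k+\rho$, and both $t_k$ and $s_k$ lie in the box required by Property 1. The recurrence is thus well defined, although $x_k$ may be outside $\mathcal C$.

### 3.5. Convergence analysis

*3.5.1. Decrease of the extended criterion.* Let $\hat\psi_i$ coincide with $\psi_i$ on $[\hat s_i,+\infty)$, and with the tangent of $\psi_i$ at $\hat s_i$ on the rest of $\mathbb R$. Let $\hat F$ be the criterion (4) built with these functions. It is convex and finite everywhere, and it coincides with $F$ whenever $Cx+\rho\ge\hat s$.

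**Property 2.** *Let Assumptions 1 and 2 hold. If the bound of Property 1(iii) holds for $s_1,\dots,s_k$, then*
$$\hat F(x_k)-F(x^*)\le\frac{D^2}{\Gamma_k}+k\eta. \tag{16}$$
*Moreover, $\Gamma_{J+n}\ge n^2/(9\Lambda)$ for all $n\ge0$.*

*Proof.* See Appendix E. □

*3.5.2. Convex criteria.* Define
$$\epsilon_0=\min_i\tfrac12\ddot\psi_i(s_i^*)(s_i^*-\hat s_i)^2>0. \tag{17}$$
For logarithmic barriers, $\hat s=s^*/2$, so $\epsilon_0$ is the smallest barrier weight divided by $8$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, with $0<\epsilon\le LD^2$ and $0<\delta<1$. Let $x$ be the iterate of (15) of index $\bar k=J+\lceil\sqrt{18\Lambda D^2/\epsilon}\,\rceil$. With $Q=LD^2/\epsilon$, its computation requires*
$$O\big(\sqrt Q\,\log(IQ)\big)\ \text{gradients of }P\qquad\text{and}\qquad O\big(\sqrt Q\,\log^5(IQ/\delta)\big)\ \text{products},$$
*where the implied constants are absolute. With probability at least $1-\delta$,*
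$$\hat F(x)-F(x^*)\le\epsilon. \tag{18}$$
*If moreover $\epsilon<\epsilon_0$, then (18) implies $x\in\mathcal X\cap\mathcal C$ and $F(x)-F(x^*)\le\epsilon$.*

*Proof.* We have $J\le h\le17+3I+6\sqrt Q\le26I\sqrt Q$. Hence
$$\bar k\le J+1+544\sqrt{JhQ}\le546\,h\sqrt Q\le2^{14}IQ.$$
Each iteration uses one gradient and at most $J^2p^2+2$ products, which gives the cost. The probability that Property 1(iii) fails at some iteration is at most $\bar kIJ2^{-p}\le\delta$. Outside this event, Property 2 bounds the left side of (18) by $\epsilon/2+\epsilon/4$.

Since $\mathcal C$ is open and $x\in\mathcal X$, optimality gives $\nabla F(x^*)^T(x-x^*)\ge0$. Therefore
$$\hat F(x)-F(x^*)\ge\big[P(x)-P(x^*)-\nabla P(x^*)^T(x-x^*)\big]+\sum_ie_i(c_i^Tx+\rho_i), \tag{19}$$
where $e_i(u)=\hat\psi_i(u)-\psi_i(s_i^*)-\dot\psi_i(s_i^*)(u-s_i^*)$. All the terms on the right are nonnegative.

The function $e_i$ is nonincreasing on $(-\infty,s^*_i]$. Also $e_i(\hat s_i)\ge\epsilon_0$, because $\ddot\psi_i$ is nonincreasing. If $\epsilon<\epsilon_0$, then (18) and (19) force $Cx+\rho>\hat s$. Thus $x\in\mathcal C$ and $F(x)=\hat F(x)$. □

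*3.5.3. Strongly convex criteria.* Restarting the recurrence gives a linear rate, with no threshold on the accuracy.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $P$ be $\mu$-strongly convex for a given $\mu>0$. For $0<\epsilon<D$ and $0<\delta<1$, put $\kappa=L/\mu$ and $n=\lceil\log_2(D/\epsilon)\rceil$. With*
$$O\big(n\sqrt\kappa\,\log(2I\kappa)\big)\ \text{gradients of }P\qquad\text{and}\qquad O\big(n\sqrt\kappa\,\log^5(I\kappa n/\delta)\big)\ \text{products},$$
*one computes $x\in\mathcal X$ such that $\|x-x^*\|\le\epsilon$ with probability at least $1-\delta$.*

*Proof.* Apply Theorem 2 with accuracy $\mu D^2/8$ and failure probability $\delta/n$, so that $Q=8\kappa$. By (18) and (19), the output satisfies $\frac\mu2\|x-x^*\|^2\le\mu D^2/8$, that is, $\|x-x^*\|\le D/2$. Assumption 2 then holds with $(x,D/2)$ in place of $(x_0,D)$, and with the same $L$. Repeat this $n$ times and use a union bound. A run whose parameters are undefined, which can only follow an earlier failure, is simply stopped. □

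On the criteria of Theorem 1, this algorithm returns a feasible point within $\epsilon<1/2$ of $x^*$ at a cost polynomial in $\log I$, $\log(1/\epsilon)$ and $\log(1/\delta)$.

**Remark 1.** Theorems 2 and 3 are optimal up to their logarithmic factors. Indeed, letting the barrier act on a separate variable embeds ordinary smooth convex minimization in the class (4). For that problem, the orders (3) cannot be improved in large dimension [5], even with randomization [24].

**Remark 2.** In Theorem 3 with $\mathcal X=\mathbb R^N$, a run made with a guessed value of $L$ can be checked. Any $x\in\mathcal C$ with $\|\nabla F(x)\|\le\mu\epsilon$ lies within $\epsilon$ of $x^*$. If $L$ is valid, this test is passed as soon as $\|x-x^*\|$ is below both $\mu\epsilon/(5L)$ and $\min_i(s_i^*-\hat s_i)$, because $\nabla F$ is $5L$-Lipschitz on that ball.

## 4. Applications

We now return to the two reconstruction problems treated in [1].

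### 4.1. Emission tomography with Poisson data

Given integer counts $y_m\ge0$ and a background $b\ge0$, the criterion is
$$F(x)=\sum_{m=1}^M\big([Kx]_m+b_m-y_m\log([Kx]_m+b_m)\big)+\lambda R(x),\qquad x\ge0. \tag{20}$$
We suppose that the rows of $K$ are nonzero, that at least two counts are nonzero, and that a minimizer $x^*$ exists. The penalty $R$ is convex with an $L_R$-Lipschitz gradient on $\mathbb R^N$, as is the edge-preserving penalty used in [1].

**Corollary 1.** *Let $D\ge\|x^*\|$ and*
$$L\ge\max\Big\{\lambda L_R,\ \Big\|K^T\mathrm{Diag}\Big(\frac{y}{(Kx^*+b)^2}\Big)K\Big\|\Big\}$$
*be given, and let $0<\epsilon<\min\{1/8,LD^2\}$. With probability at least $1-\delta$, a feasible $x\ge0$ with $F(x)-F(x^*)\le\epsilon$ is obtained after*
$$O\Big(\sqrt{LD^2/\epsilon}\ \log^5\frac{MLD^2}{\epsilon\delta}\Big)$$
*multiplications by $K$ or $K^T$ and evaluations of $\nabla R$.*

*Proof.* Apply Theorem 2 on the nonnegative orthant with $x_0=0$. The barrier weights are the nonzero counts, so $\epsilon_0\ge1/8$. □

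For $K\ge0$, the usual Lipschitz bound on the orthant contains the background $b$ in place of the fitted intensity $Kx^*+b$ [25]. It becomes infinite when the background vanishes.

### 4.2. Maximum entropy reconstruction

The nuclear magnetic resonance problem of [1] leads to
$$F(x)=\tfrac12\|Kx-y\|^2+\lambda\sum_{i=1}^Nx_i\log x_i. \tag{21}$$
This is the criterion whose level sets can reach the boundary. Let $N\ge2$, and suppose that the columns $k_i$ of $K$ are nonzero.

**Corollary 2.** *Let $x^*$ minimize (21), and let a bound*
$$\kappa\ge1+\frac1\lambda\big\|K\,\mathrm{Diag}(x^*)K^T\big\| \tag{22}$$
*be given. For $\epsilon>0$, put $D^2=\|y\|^2+\lambda N$ and $n=\max\{1,\lceil\log_2(D\max_i\|k_i\|/(\lambda\epsilon))\rceil\}$. With $O(n\sqrt\kappa\,\log^5(N\kappa n/\delta))$ multiplications by $K$ or $K^T$, one computes $x>0$ such that*
$$\max_i|\log(x_i/x_i^*)|\le\epsilon$$
*with probability at least $1-\delta$.*

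*Proof.* For $v\in\mathbb R^M$, let $x_i(v)=\exp(-k_i^Tv/\lambda-1)$. Consider the dual criterion
$$G(v)=\tfrac12\|v\|^2+y^Tv+\lambda\sum_ix_i(v).$$
It has the form (4), with exponential functions $\psi_i$ and $\mu=1$. Its minimizer satisfies $v^*=Kx(v^*)-y$. Hence $\nabla F(x(v^*))=0$, so $x(v^*)=x^*$. The Hessian of the last term of $G$ at $v^*$ is $K\,\mathrm{Diag}(x^*)K^T/\lambda$, so $L=\kappa$ is valid.

From $F(x^*)\le F(0)$ and $u\log u\ge-1/e$, we get $\|v^*\|\le D$. Apply Theorem 3 to $G$ from the origin, with $n$ runs. The result follows from $|\log(x_i(v)/x_i^*)|\le\|k_i\|\,\|v-v^*\|/\lambda$. □

The right side of (22) bounds the condition number of the Newton system at $x^*$, preconditioned by the entropy metric of [3]. Up to logarithms, the whole nonlinear problem thus costs as much as the standard conjugate gradient bound for this one system. A different dual approach, based on Newton's method, is studied in [26].

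The constants obtained from global smoothness estimates are larger. The entropic geometry of [27] leads to $\|x^*\|_1\max_i\|k_i\|^2$ in place of the matrix norm in (22), and a uniform cap on the curvatures leads to $\|x^*\|_\infty\|K\|^2$. For example, let $K$ be block diagonal, with an identity of size $m$ and a row of $m$ ones. For suitable data, $x^*=(1,\dots,1,1/m,\dots,1/m)$. These two constants are then $m+1$ and $m$, whereas the matrix norm in (22) is $1$.

## 5. Conclusion

For convex criteria with linear constraints and barriers satisfying Assumption 1, the Lipschitz hypothesis on the level set can be replaced by a bound on the barrier Hessian at the solution. The singularities then cost only logarithmic factors over smooth optimization. This requires a change of algorithm, since the usual feasible descent methods cannot achieve it with any linesearch. The results are complexity bounds: the constants in (10) are large, and practical performance has not been assessed.

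Several questions remain. The filter is randomized, and we do not know whether a deterministic rule can match its cost. The linear rate uses the strong convexity of $P$ and draws no benefit from that of the barrier. Finally, roughness penalties and matrix barriers do not have the form (4), and they would call for another kind of shift.

## Appendix A. Proof of Lemma 1

(i) Condition (6) says that $\ddot\psi$ is nonincreasing and that $u^2\ddot\psi(u)$ is nondecreasing. Since $\dot\psi(u)\to-\infty$, the function $\ddot\psi$ tends to $+\infty$ at $0$. It is therefore positive everywhere. We check (5) in three cases.

- If $v\ge2u$, then $\dot\psi(v)-\dot\psi(u)\ge\int_u^{2u}u^2\ddot\psi(u)r^{-2}dr=\frac u2\ddot\psi(u)$.
- If $u\le v<2u$, then $4\ddot\psi(v)\ge\ddot\psi(u)$. The right side of (5) is nonpositive, and the left side is nonnegative.
- If $v<u$, the left side is at least $-u\ddot\psi(v)$, and the right side is at most $-\frac32u\ddot\psi(v)$.

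(ii) The function $q=\dddot\psi/\ddot\psi$ is negative and nondecreasing. For either order of $u$ and $v$,
$$\ddot\psi(v)-\ddot\psi(u)=\int_u^vq(r)\ddot\psi(r)\,dr\ge q(u)\big(\dot\psi(v)-\dot\psi(u)\big).$$
Dividing by $q(u)=-1/\ell(u)$ gives $\dot\psi(v)-\dot\psi(u)\ge\ell(u)(\ddot\psi(u)-\ddot\psi(v))$, which implies (5). □

## Appendix B. Proof of Theorem 1

Write $x=(\chi_0,\dots,\chi_n)$ and $\phi(u)=-\log(1-u)-\log(1+u)$. Define
$$B(x)=\phi(\chi_0/\sqrt n-\chi_1)+\sum_{i=1}^{n-1}\phi(\chi_i-\chi_{i+1}),$$
$$P(x)=\tfrac12\|x\|^2-18n^{3/2}\chi_0+4\max\{r(x),0\}^2,\qquad r(x)=\chi_0-\frac1{2\sqrt n}\sum_{i=1}^n\chi_i-\tfrac32n^{3/2}.$$
The function $P$ is $1$-strongly convex. Since $\|\nabla r\|^2=5/4$, its gradient is $11$-Lipschitz.

Let $x^*=(6n^{3/2},6n,\dots,6n)$. Then $r(x^*)=\frac32n^{3/2}$, which gives $\nabla P(x^*)=0$. All the arguments of $\phi$ vanish at $x^*$. Since $\dot\phi(0)=0$ and $\ddot\phi(0)=2$, we get $\nabla B(x^*)=0$ and $\|\nabla^2B(x^*)\|\le8$. This proves (i).

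If $x\in\mathcal C$ and $\chi_n=0$, the constraints imply
$$|\chi_0|<n^{3/2},\qquad|\chi_i|<n\quad(1\le i\le n), \tag{B.1}$$
and hence $r(x)<0$. The last term of $P$ vanishes near such a point, so $\nabla^2F(x)$ is tridiagonal.

Suppose now that $x\in\mathcal C$ and $d$ are supported on $\{0,\dots,k-1\}$, with $0\le k\le n$. Then $\nabla F(x)$ and $\nabla^2F(x)d$ are supported on $\{0,\dots,k\}$. By induction, the first $n$ answers vanish on coordinate $n$, so the output satisfies (B.1). Each of its entries is then at most one sixth of the corresponding entry of $x^*$ in absolute value. This proves (ii). □

## Appendix C. Proof of Lemma 2

### Appendix C.1. Removed indices

Suppose that a round removes a set $\mathcal T$, whose last index is $m$. By (11), $a_m>0$. By the ordering, $\beta_i\le a_i\beta_m/a_m$ on $\mathcal T$. Thus
$$\sum_{i\in\mathcal T}\beta_i\omega_i\le\frac{\beta_m}{a_m}\sum_{i\in\mathcal T}\omega_i(c_i^T\zeta)^2\le\frac{\beta_m}{a_m}\theta\|\zeta\|^2<W_m=\sum_{i\in\mathcal T}\beta_i.$$
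The sets removed in different rounds are disjoint. Summing over the rounds gives (12).

### Appendix C.2. Remaining indices

Consider one round, conditionally on the past. Let $\mathcal R,A$ be the set and the matrix before this round, and $\mathcal R',A'$ those after it.

Every index of $\mathcal R'$ violates (11). Moreover, $\beta_i/W_i=1$ for the first index, and $\beta_i/W_i\le\log(W_i/(W_i-\beta_i))$ for the others. These logarithms telescope, so
$$\sum_{i\in\mathcal R'}a_i\le\theta\|\zeta\|^2\sum_{i\in\mathcal R}\frac{\beta_i}{W_i}\le h\theta\|\zeta\|^2. \tag{C.1}$$

Let $\bar a_i=\mathbb E\,a_i=c_i^TA^{p-1}c_i$. Let $(v_l)$ be an orthonormal eigenbasis of $A'$, with eigenvalues $\sigma_l$. Since $0\preceq A'\preceq A$, Jensen's inequality gives $v_l^TA^{p-1}v_l\ge(v_l^TAv_l)^{p-1}\ge\sigma_l^{p-1}$. Hence
$$\operatorname{tr}(A')^p\le\operatorname{tr}(A^{p-1}A')=\sum_{i\in\mathcal R'}\bar a_i\le\sum_{i\in\mathcal R}\bar a_i\mathbf 1_{\{16a_i<\bar a_i\}}+16\sum_{i\in\mathcal R'}a_i. \tag{C.2}$$

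The variable $c_i^T\zeta$ is centered Gaussian with variance $\bar a_i$, so $\mathbb P(16a_i<\bar a_i)\le1/4$. We also have $\sum_{i\in\mathcal R}\bar a_i=\operatorname{tr}A^p$ and $\mathbb E\|\zeta\|^2=\operatorname{tr}A^{p-1}$. Taking expectations in (C.2) and using (C.1), we obtain
$$\mathbb E\operatorname{tr}(A')^p\le\tfrac14\operatorname{tr}A^p+16h\theta\operatorname{tr}A^{p-1}.$$
Every $\sigma\ge0$ satisfies $16h\theta\sigma^{p-1}\le\frac14\sigma^p+\frac14(64h\theta)^p$, as is seen by comparing $\sigma$ with $64h\theta$. Since $A$ has at most $I$ nonzero eigenvalues,
$$\mathbb E\operatorname{tr}(A')^p\le\tfrac12\operatorname{tr}A^p+\tfrac I4(64h\theta)^p. \tag{C.3}$$

Initially, $\operatorname{tr}A^p\le(\operatorname{tr}A)^p\le I^p\le2^{pJ}$. After $pJ$ rounds, the final matrix therefore satisfies
$$\mathbb E\operatorname{tr}A^p\le1+\tfrac I2(64h\theta)^p\le I(64h\theta)^p.$$
Markov's inequality gives $\mathbb P(\|A\|>128h\theta)\le I2^{-p}$. □

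## Appendix D. Proof of Property 1

The filter is called $J$ times, each time for $pJ$ rounds of $p$ products. This gives the cost.

A shifted constraint satisfies $t_i<s_i=\tau_{ij}<\bar s_i$ for some $j$. An unshifted constraint does not belong to $\mathcal S_J$, so $s_i=t_i\ge\tau_{iJ}$. In both cases $s_i\ge\tau_{iJ}$, and (i) follows.

### Appendix D.1. Range of the weights

Let $i\in\mathcal S_j$. Apply (5) with $u=\tau_{ij}$ and $v=\bar s_i$. Since $\ddot\psi_i$ is nonincreasing and level $j$ is open,
$$\gamma_j(\bar s_i-\tau_{ij})\ge\dot\psi_i(\bar s_i)-\dot\psi_i(\tau_{ij})\ge\tfrac12\gamma_j\,\ell_i(\tau_{ij}).$$
It follows that
$$0\le\beta_i-\beta_0\le2(\tau_{ij}-t_i)(\bar s_i-\tau_{ij})\le2D^2.$$
By (10) and (13), $\beta_0=D^2/(2^{20}I^2Q^2)$. The ratio of two weights is thus at most $2^{22}I^2Q^2$. Since $1+\log(2^{22}I^3Q^2)\le h$, Lemma 2 applies to every call of the filter on a nonempty set.

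### Appendix D.2. Effect of the shift

At level $j$, put $\omega_i=16\ddot\psi_i(s_i^*)/\gamma_j$. By (7),
$$\Big\|\sum_i\omega_ic_ic_i^T\Big\|\le16L/\gamma_j=2^{J-j}.$$
Lemma 2(i) gives (12) for $\mathcal B_j$ when $j<J$. It also holds when $j=J$, since then $\omega_i\le1$ for all $i$.

Now apply (5) with $u=\tau_{ij}$ and $v=\hat s_i$. Using (9), (13) and (12), we get
$$\sum_{i\in\mathcal B_j}(s_i-t_i)\big(\dot\psi_i(\hat s_i)-\dot\psi_i(s_i)\big)\ge\gamma_j\sum_{i\in\mathcal B_j}(\beta_i-\beta_0)(1-\omega_i)\ge-\gamma_j\beta_0|\mathcal B_j|.$$
The sets $\mathcal B_j$ are disjoint, and $s_i=t_i$ outside their union. Summing over $j$ and using $\gamma_j\le16L$ proves (ii).

### Appendix D.3. Curvature after the shift

Fix a constraint $i$. Let $j$ be its smallest open level such that $s_i\ge\tau_{ij}$, so that $\ddot\psi_i(s_i)\le\gamma_j$. There are three cases.

- If $j=0$, then $\gamma_j\le16L/I$.
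- If $j\ge1$ and level $j-1$ is not open, then $\gamma_j<16\ddot\psi_i(\bar s_i)\le16\ddot\psi_i(s_i^*)$.
- Otherwise $t_i\le s_i<\tau_{i,j-1}$. The constraint was not shifted at any level up to $j-1$, so $i\in\mathcal S_{j-1}\setminus\mathcal B_{j-1}$. Here $\gamma_j=2\gamma_{j-1}$.

Consequently,
$$H(s)\preceq\frac{16L}IC^TC+16H(s^*)+\sum_{j=0}^{J-1}2\gamma_j\sum_{i\in\mathcal S_j\setminus\mathcal B_j}c_ic_i^T.$$
With probability at least $1-IJ2^{-p}$, Lemma 2(ii) holds at all the levels $j<J$. Since $\|C\|^2\le I$ and $\gamma_j2^{J-j}=16L$, we then have
$$\|H(s)\|\le32L+2^{12}JhL\le(\Lambda-L)/2.\qquad\square$$

## Appendix E. Proof of Property 2

### Appendix E.1. A merit function

Define the convex function
$$\Phi(x,s)=P(x)+\sum_i\psi_i(s_i)+\dot\psi(\hat s)^T(Cx+\rho-s),$$
which satisfies $\Phi(x^*,s^*)=F(x^*)$. Put $v_k=(x_k,s_k)$, $v^*=(x^*,s^*)$ and $E_k=\Phi(v_k)-F(x^*)$.

The function $\hat\psi_i$ lies below $\psi_i$, and its slope is at least $\dot\psi_i(\hat s_i)$. Hence, for $u\le u'$ with $u'\in\mathcal U_i$,
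$$\hat\psi_i(u)\le\psi_i(u')+\dot\psi_i(\hat s_i)(u-u').$$
Since $Cx_k+\rho\le s_k$, this gives
$$\hat F(x_k)-F(x^*)\le E_k. \tag{E.1}$$

Let $\Delta_k=\Phi(v_{k-1})-\Phi(v_k)-\nabla\Phi(v_k)^T(v_{k-1}-v_k)$. By convexity, $E_k\le\nabla\Phi(v_k)^T(v_k-v^*)$. Therefore
$$\Gamma_kE_k-\Gamma_{k-1}E_{k-1}\le\nabla\Phi(v_k)^T(\Gamma_kv_k-\Gamma_{k-1}v_{k-1}-\alpha_kv^*)-\Gamma_{k-1}\Delta_k.$$
By (15), the vector in parentheses equals
$$\big(\alpha_k(w_k-x^*),\ \alpha_kC(w_k-x^*)+\Gamma_k(s_k-t_k)\big).$$
On the other hand,
$$\nabla\Phi(v_k)=\big(\nabla P(x_k)+C^T\dot\psi(\hat s),\ \dot\psi(s_k)-\dot\psi(\hat s)\big).$$
Property 1(ii) now yields
$$\Gamma_kE_k-\Gamma_{k-1}E_{k-1}\le\alpha_kg_k^T(w_k-x^*)+\Gamma_k\eta-\Gamma_{k-1}\Delta_k. \tag{E.2}$$

### Appendix E.2. The projected steps

The optimality conditions of the two projections in (15), and Young's inequality, give
$$\begin{aligned}
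2\alpha_kg_k^T(z_k-x^*)&\le\|z_{k-1}-x^*\|^2-\|z_k-x^*\|^2-\|z_k-z_{k-1}\|^2,\\
2\alpha_kg_{k-1}^T(w_k-z_k)&\le\|z_k-z_{k-1}\|^2-\|w_k-z_k\|^2,\\
2\alpha_k(g_k-g_{k-1})^T(w_k-z_k)&\le\alpha_k^2\|g_k-g_{k-1}\|^2+\|w_k-z_k\|^2.
\end{aligned}$$
Let $V_k=\Gamma_kE_k+\frac12\|z_k-x^*\|^2$. Adding these three inequalities and inserting the result in (E.2), we obtain
$$V_k-V_{k-1}\le\Gamma_k\eta+\tfrac12\alpha_k^2\|g_k-g_{k-1}\|^2-\Gamma_{k-1}\Delta_k. \tag{E.3}$$

### Appendix E.3. Variation of the gradient

Let $k\ge2$ and $m_i=\ddot\psi_i(s_{k-1,i})+\ddot\psi_i(s_{k,i})$. By monotonicity, $\ddot\psi_i\le m_i$ between $u=s_{k,i}$ and $u'=s_{k-1,i}$. Thus
$$\psi_i(u')-\psi_i(u)-\dot\psi_i(u)(u'-u)\ge\frac1{m_i}\int_u^{u'}\big(\dot\psi_i(r)-\dot\psi_i(u)\big)\ddot\psi_i(r)\,dr=\frac{\big(\dot\psi_i(u')-\dot\psi_i(u)\big)^2}{2m_i}.$$
The analogous inequality for the convex function $P$ holds with the constant $L$ [5, Theorem 2.1.5]. Hence
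$$2\Delta_k\ge\frac1L\|\nabla P(x_k)-\nabla P(x_{k-1})\|^2+\sum_i\frac{\big(\dot\psi_i(s_{k,i})-\dot\psi_i(s_{k-1,i})\big)^2}{m_i}.$$
The right side is the squared norm of a vector that the matrix $T=[\sqrt L\,\mathrm{Id},\ C^T\mathrm{Diag}(\sqrt m)]$ maps to $g_k-g_{k-1}$. Moreover,
$$\|TT^T\|=\|L\,\mathrm{Id}+H(s_{k-1})+H(s_k)\|\le\Lambda.$$
It follows that $\|g_k-g_{k-1}\|^2\le2\Lambda\Delta_k$. Since $\Lambda\alpha_k^2=\Gamma_{k-1}$, inequality (E.3) reduces to $V_k-V_{k-1}\le\Gamma_k\eta$.

For $k=1$, Property 1(i) gives $\|g_1-g_0\|\le LD+32ILD\le I\Lambda D$. Hence $V_1\le V_0+\frac12D^2+\Gamma_1\eta$, with $V_0\le\frac12D^2$.

Summing these inequalities gives $\Gamma_kE_k\le V_k\le D^2+k\Gamma_k\eta$. Together with (E.1), this proves (16).

### Appendix E.4. Growth of the stepsizes

The numbers $b_k=\Lambda\Gamma_k$ satisfy $b_1=1/I\ge2^{-J}$ and $b_k=b_{k-1}+\sqrt{b_{k-1}}$. In particular $b_k\ge\sqrt{b_{k-1}}$, so
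$$b_J\ge2^{-J/2^{J-1}}\ge\tfrac12.$$
For $b\ge1/9$, we have $\sqrt{b+\sqrt b}\ge\sqrt b+1/3$. Hence $\sqrt{b_{J+n}}\ge n/3$ for all $n\ge0$. □
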